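# The Price of Sparsity for the Stability of Stochastic Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing stability analysis of stochastic regularized dual averaging (RDA) gives optimal risk bounds only when the $\ell_1$-penalty is negligible for most of the run. We show that no choice of penalties combines sparsity and accuracy with a nontrivial worst-case on-average model stability bound. We consider convex, smooth and Lipschitz losses with a minimizer in the unit $\ell_1$-ball. We allow arbitrary deterministic time-varying penalties, proximal weights ranging from constant to square-root growth, and nondecreasing averaging weights. Suppose that $t$ steps on $n$ examples guarantee an expected support size at most $s$ and an excess risk at most $c/\ln^7(st)$, in dimension $d\gtrsim s\ln^4t$. We prove that the on-average model stability is then $\Omega(\min\{1,\sqrt{t/n}\})$ on some problem. For polynomially bounded $s\gtrsim1/\varepsilon$ and $t$, and $n^{-1/2}\lesssim\varepsilon\lesssim\ln^{-7}n$, the best stability of sparse RDA at excess risk $\varepsilon$ is $\Theta(1/(\varepsilon\sqrt n))$. Dense RDA and thresholded proximal SGD both attain $\Theta(1/(\varepsilon n))$.

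**Index Terms.** Regularized dual averaging, algorithmic stability, sparsity, lower bounds.

## I. Introduction

Stochastic RDA [16] was designed to produce sparse models from stochastic gradients. Lei, Wang and Yuan [10] recently bounded its on-average model stability and deduced optimal excess risk bounds. Their analysis uses time-varying regularizers $\lambda_k\|\mathbf w\|_1$. For convex and smooth losses, it requires $\lambda_k\lesssim n^{-3/2}d^{-1/2}$ in all but the last $O(\sqrt n)$ of $t\asymp n$ steps. Such penalties keep the method close to stochastic gradient descent (SGD), and its averaged output can be fully dense.

One may hope that a sharper analysis or a better schedule would give the same stability with a sparse output. We rule out both possibilities. Our contributions concern convex, smooth and Lipschitz losses, and the schedules of Definition 2.

1. Every schedule that guarantees a polylogarithmically small fraction of nonzero coordinates and a polylogarithmically small excess risk has worst-case stability $\Omega(\min\{1,\sqrt{t/n}\})$. This order is attained by any algorithm with bounded output that reads only $t$ examples.
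2. For a constant penalty, $t=n$ and $\beta_t\asymp\sqrt n$, the stability is $\Omega(1)$ whenever $\ln^2n/\sqrt{nd}\lesssim\lambda\lesssim\ln^{-6}n$ and $d\gtrsim\ln^4n$. Hence the regularizer term and the dimension dependence in [10] cannot be removed.
3. We prove matching upper bounds. In the parameter range stated in the abstract, sparsity costs RDA a factor of order $\sqrt n$ in stability, while thresholded proximal SGD loses only a constant.

**Technical contributions.** Amplifying a small perturbation does not suffice for an on-average lower bound. Replacing a typical example of an i.i.d. sample must move a bounded output by a constant. We achieve this by making RDA compute a parity of its training examples.

A small oscillation added to a convex quadratic first records the parity at an inverse polynomial scale. The record then passes through $O(\ln t)$ pairs of variables. Each pair receives the signal while soft-thresholding holds it at zero, so the loss does not resist the transfer and the signal doubles. The couplings are one-sided, which prevents any later change of the penalty from reversing a transfer. Finally, two deterministic test problems show that every sparse and accurate schedule contains a time window in which this mechanism can run.

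Section II discusses related work and Section III gives the setup. Section IV states the results, Section V proves the lower bounds for RDA, and Section VI concludes. The remaining proofs are in the Appendix.

## II. Related Work

**Algorithmic stability.** SGD and its proximal variant are stable for convex and smooth losses [7]. On-average model stability was introduced in [11], and a trade-off between uniform stability and convergence was shown in [4]. For nonsmooth losses, SGD can be unstable in the worst case [2] and on average [9]. For smooth losses, exponential instability is known for Nesterov's method [1] and for mirror descent with certain nonquadratic mirror maps [15]. These last two works are the closest lower bounds to ours. They concern worst-case perturbations and do not treat RDA or on-average stability.

We borrow three devices: storing past examples in the iterate [9, 13], using a coordinate as a clock [15], and neutralizing an $\ell_1$-penalty by moving into the positive orthant [6].

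**Sparsity and dual averaging.** Xu, Caramanis and Mannor [17] showed that algorithms which discard redundant features are not uniformly stable. A bound on the support size alone is compatible with stability, as soft-thresholding estimators show [3]. The obstruction found here is therefore specific to RDA. Our upper bound uses a stochastic form of the linearized Bregman iteration [18], and its risk analysis adapts an argument of Koren et al. [9].

## III. Problem Setup

### A. Risk, Sparsity and Stability

Let $S=\{z_1,\dots,z_n\}$, $n\ge2$, be drawn independently from $\mathbb P$. Write $L(\mathbf w)=\mathbb E[\ell(\mathbf w;z)]$ and $L_S(\mathbf w)=\frac1n\sum_i\ell(\mathbf w;z_i)$. The set $S^{(i)}$ is obtained by replacing $z_i$ with an independent copy.

Let $\mathcal C_d$ be the class of problems $(\ell,\mathbb P)$ on $\mathbb R^d$ in which each $\ell(\cdot;z)$ is nonnegative, convex, $1$-smooth and $1$-Lipschitz in the Euclidean norm, and $L$ has a minimizer with $\|\mathbf w^*\|_1\le1$.

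**Definition 1.** For an algorithm $A$, define, with suprema over $\mathcal C_d$,
$$\mathrm{Risk}=\sup\,\mathbb E[L(A(S))-L(\mathbf w^*)],\qquad \mathrm{Supp}=\sup\,\mathbb E\|A(S)\|_0,$$
$$\mathrm{Stab}=\sup\Big(\frac1n\sum_{i=1}^n\mathbb E\|A(S)-A(S^{(i)})\|^2\Big)^{1/2}.$$
The last expression is the on-average model stability of [10, 11]. The two runs share their internal randomness.

### B. Stochastic Regularized Dual Averaging

Let $\mathbf w_0=0$, and let $i_0,i_1,\dots$ be independent and uniform on $\{1,\dots,n\}$. RDA computes
$$\mathbf w_k=\arg\min_{\mathbf w}\Big\{\sum_{l<k}\langle\nabla\ell(\mathbf w_l;z_{i_l}),\mathbf w\rangle+\sum_{l=1}^k\lambda_l\|\mathbf w\|_1+\frac{\beta_k}2\|\mathbf w\|^2\Big\}$$
and returns $\bar{\mathbf w}=\sum_{k=0}^t\theta_k\mathbf w_k$. This is the method of [10], with the iterate index shifted by one.

**Definition 2.** A *schedule* consists of an integer $t\ge2$ and deterministic sequences such that:

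- the penalties $\lambda_k\ge0$ are arbitrary;
- $\beta_k\ge1$ is nondecreasing and $\beta_k/\sqrt k$ is nonincreasing;
- the weights $\theta_k\ge0$ are nondecreasing and sum to one.

This covers $\beta_k\equiv\beta$ and $\beta_k=\beta\sqrt k$, with the last iterate, the uniform average or any suffix average.

Let $\mathrm{soft}(y,\tau)=\mathrm{sign}(y)(|y|-\tau)_+$, applied coordinatewise. Put $\eta=1/\beta_t$, $\tau_k=\eta\sum_{l=1}^k\lambda_l$, $b_k=\beta_t/\beta_k$ and $b_0=b_1$. Then
$$\mathbf w_k=b_k\,\mathrm{soft}(\mathbf y_k,\tau_k),\qquad \mathbf y_{k+1}=\mathbf y_k-\eta\nabla\ell(\mathbf w_k;z_{i_k}),\qquad\mathbf y_0=0.$$
We call $\mathbf y_k$ the *dual* variable. The sequences $\tau_k$ and $b_k\sqrt k$ are nondecreasing, and $b_k$ is nonincreasing. Moreover, $\eta b_k\le1$ and $1\le b_k\le\sqrt{t/\max\{k,1\}}$.

## IV. Main Results

In each statement, $c>0$ is a sufficiently small absolute constant and $C$ is a sufficiently large one. Table I summarizes the results.

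**TABLE I: Best stability at excess risk $\varepsilon$, under the conditions of Corollary 5**

| Algorithms | Output | Optimal Stab |
|---|---|---|
| RDA | unrestricted | $\Theta(1/(\varepsilon n))$ |
| all | sparse | $\Theta(1/(\varepsilon n))$ |
| RDA | sparse | $\Theta(1/(\varepsilon\sqrt n))$ |

### A. Lower Bounds

**Theorem 1** (Arbitrary penalties). *Let $s\ge1$ be an integer and $d\ge Cs\ln^4t$. Suppose that a schedule satisfies*
$$\mathrm{Supp}\le s\qquad\text{and}\qquad\mathrm{Risk}\le c/\ln^7(st).$$
*Then there is a problem in $\mathcal C_d$ on which*
$$\frac1n\sum_{i=1}^n\mathbb E\|A(S)-A(S^{(i)})\|^2\ge c\min\{1,t/n\}.\tag{IV.1}$$
*In this problem, $z$ is uniform on $\{0,1\}$, $\mathbf w^*$ has three nonzero coordinates, and $L(\mathbf w^*)\le t^{-6}$.*

**Theorem 2** (Constant penalty). *The same conclusion holds for every schedule with $\lambda_k\equiv\lambda>0$ such that*
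$$\lambda\le\frac c{\ln^6t},\qquad\beta_t\le\frac{ct}{\ln^6t},\qquad d\ge C\ln^4t\cdot\max\Big\{1,\Big(\frac{\beta_t}{\lambda t}\Big)^2\Big\}.$$

**Remark 1.** Take $t=n$, $\beta_k\equiv\sqrt n$ and $\lambda=n^{-1/2}$. Without its regularizer terms, [10, Theorem 3] would give stability $O(n^{-1/2})$. Theorem 2 shows that the stability is $\Omega(1)$ already in dimension $O(\ln^4n)$, on a low-noise problem with a sparse solution. Every smaller positive $\lambda$ is equally unstable in a sufficiently high dimension.

### B. Matching Bounds

**Theorem 3** (Sparse RDA). *Let $2\le t\le n/8$. Take $\beta_k\equiv\sqrt t$, uniform weights, $\lambda_1=\sqrt t$, and $\lambda_k=0$ for $k\ge2$. In every dimension,*
$$\mathrm{Risk}\lesssim1/\sqrt t,\qquad\mathrm{Supp}\lesssim\sqrt t,\qquad\mathrm{Stab}\lesssim\sqrt{t/n}.$$

The next proposition supplies the benchmarks. Its proof uses standard arguments; see [4, 7].

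**Proposition 4.** *Let $0<\varepsilon\le1/16$.*

*(a) Every algorithm with $\mathrm{Risk}\le\varepsilon$ has $\mathrm{Stab}\gtrsim1/(\varepsilon n)$. For RDA, this risk also requires $t\gtrsim\varepsilon^{-2}$.*

*(b) If $\varepsilon\ge n^{-1/2}$, then proximal SGD followed by soft-thresholding attains $\mathrm{Risk}\le10\varepsilon$, $\mathrm{Supp}\le5/\varepsilon$ and $\mathrm{Stab}\le3/(\varepsilon n)$. RDA with $\lambda_k\equiv0$ and $t\le n$ attains the same risk and stability bounds.*

**Corollary 5.** *Let $C/\sqrt n\le\varepsilon\le c/\ln^7n$, $C/\varepsilon\le s\le n^{10}$ and $d\ge Cs\ln^4n$. Among schedules with $t\le n^{10}$, $\mathrm{Risk}\le\varepsilon$ and $\mathrm{Supp}\le s$,*
$$\inf\mathrm{Stab}\asymp\frac1{\varepsilon\sqrt n}.$$
*The infimum is of order $1/(\varepsilon n)$ if either the sparsity constraint is dropped or all algorithms are allowed.*

*Proof.* The lower bounds follow from Theorem 1 and Proposition 4(a). For the upper bounds, use Theorem 3 with $t\asymp\varepsilon^{-2}$, and Proposition 4(b) with $\varepsilon/10$. □

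**Remark 2.** These are lower bounds on model stability, and they do not assert overfitting. Indeed, Theorem 3 with $t\asymp n$ gives a sparse schedule with the optimal risk $O(n^{-1/2})$. By Theorem 1, its stability is $\Omega(1)$ in high dimension. Thus sparse RDA generalizes optimally, but on-average model stability cannot certify this.

## V. Proofs of the Lower Bounds

Fix $J=10^4$ and a sufficiently small absolute constant $K>0$. Put $\rho_*=80JK$ and $N=\lceil17\log_2t\rceil$. In this section, constants in $O(\cdot)$ may depend on $J$ but not on $K$. The constants $c$ and $C$ are chosen after $K$.

Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(x)=\min\{x_+,1\}$.

A *block* of size $m$ is a set of $m$ coordinates on which the loss depends only through $v=m^{-1/2}\sum_aw(a)$, where the sum is over the block. Its coordinates stay equal during the run. Thus $v=b_k\,\mathrm{soft}(y,\tau_k\sqrt m)$ for a scalar dual $y$, which decreases by $\eta\,\partial\ell/\partial v$ in each step.

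### A. Finding a Window

Call a step $k$ *calm* if $\tau_k-\tau_l\le K+K\eta(k-l)$ for all $0\le l\le k$.

**Definition 3.** A *window* consists of integers $m\ge1$ and $k_0\le k_1<k_2\le t$ such that, with $\rho_k=\tau_k\sqrt m$:

- **(W1)** $k_0$ is calm, $t/J^2\le k_0\le3t/J^2$, and the calm steps $k\ge k_2$ have total weight at least $1/4$.
- **(W2)** $\rho_{k_1}\ge\rho_*$, and either $m=1$ or $\rho_{k_2}\le2\rho_*$.
- **(W3)** $\eta(k_2-k_1)\ge K^{-4}N^6(1+\rho_{k_2})$.
- **(W4)** Either $\rho_{k_0}\le K$ or $k_2-k_1\ge t/200$.

The *level* of step $k$ is the least integer $h\ge0$ with $2^h\tau_k\ge\rho_*$, or $\infty$ if $\tau_k=0$. Levels are nonincreasing in $k$. If $k_1$ and $k_2$ have the same finite level $h$, then (W2) holds with $m=4^h$.

**Lemma 6.** *Under the assumptions of Theorem 1, there is a window with $m\le4^{21}s$.*

*Proof.* Put $\varepsilon=c/\ln^7(st)$ and $\gamma=128\varepsilon/K^2$. Let $w$ denote the first coordinate, and let $v$ be a disjoint block of size $s+1$. The deterministic losses
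$$\gamma\phi(1-w)\qquad\text{and}\qquad\gamma\phi(1-w-v)$$
define problems in $\mathcal C_d$.

Since $\eta b_k\le1$ and $2\gamma\le1$, induction shows that the variables and the argument of $\phi$ stay nonnegative in both runs. In the second run, $\mathrm{Supp}\le s$ forces $\bar v=0$. In both runs, the risk bound then gives $1-\bar w\le\sqrt{2\varepsilon/\gamma}=K/8$. Hence the steps with $w_k<1-K$ have weight at most $1/8$ in each run.

Let $\mathcal G$ be the set of steps $k\ge t/2$ with $w_k\ge1-K$ in both runs. Its weight is at least $1/4$. Let $k\in\mathcal G$ and $l\le k$. In both runs, the dual of $w$ satisfies
$$y_k\ge\tau_k+(1-K)/b_k,\qquad y_k-y_l\le\gamma\eta(k-l).$$
In the first run, $y_l\le\tau_l+1/b_l\le\tau_l+1/b_k$. Therefore
$$\tau_k-\tau_l\le K+\gamma\eta(k-l),\tag{V.1}$$
so $k$ is calm. In the second run, $w$ and $v$ have the same dual, and $w_l+v_l\le1$ gives $y_l\le\tau_l\sqrt{s+1}+1/(2b_k)$. Since $b_k\le\sqrt2$,
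$$\tau_l\sqrt{s+1}\ge1/3-\gamma\eta(k-l).\tag{V.2}$$

Let $k^*=\min\mathcal G$. Taking $l=0$ gives $\gamma\eta k^*\ge1/3$. Thus $1\le1/\eta\le3\gamma t$, and $t$ is large. The set $F$ of steps in $[k^*-1/(6\gamma\eta),\,k^*]$ lies in $[t/4,k^*]$. By (V.2), the largest level $h_F$ on $F$ is at most $h_s:=\lceil\log_2\sqrt s\rceil$.

Let $k_0$ maximize $K\eta k-\tau_k$ over $k\le k':=\lfloor3t/J^2\rfloor$. This step is calm. Comparing it with $k'$ and using $\tau_{k'}\le\tau_{k^*}\le K+\gamma\eta t$, we get
$$k_0\ge k'-1/\eta-\gamma t/K\ge t/J^2.$$
Hence (W1) holds for any $k_2\le k^*$. We distinguish two cases.

1) *Step $\lceil t/8\rceil$ has level at most $h_F+20$.* The steps in $[t/8,t/4]$ then take at most 21 levels. One level $h$ occupies an interval $[k_1,k_2]$ in this range with $k_2-k_1\ge t/200$. With $m=4^h$,
$$1+\rho_{k_2}\le2+\gamma\eta t\le7\gamma\eta t\le1400\gamma\eta(k_2-k_1).$$

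2) *Step $\lceil t/8\rceil$ has level greater than $h_F+20$.* Let $h$ be the most frequent level on $F$, and put $m=4^h$. Let $[k_1,k_2]$ consist of all steps up to $k^*$ with level $h$. Then
$$k_1>t/8,\qquad\rho_{k_0}\le2^{-20}\rho_*\le K,\qquad\eta(k_2-k_1)\ge\frac1{12\gamma(h_s+1)}.$$
If $h\ge1$, then $\rho_{k_2}\le1$. If $h=0$, then $k_2=k^*$, and (V.1) with $l=k_1-1$ gives $\rho_{k_2}\le1+\gamma\eta(k_2-k_1)$. Consequently,
$$1+\rho_{k_2}\le25\gamma(h_s+1)\eta(k_2-k_1).$$

In both cases, (W2) and (W4) hold and $m\le4^{21}s$. For small $c$ we have $1400\gamma(h_s+1)\le K^4/N^6$, which gives (W3). □

### B. Construction of the Loss

Fix a window, and suppose that $d\ge3+mD$, where $D=\lceil N^4/K^3\rceil$. By (W3), $t\ge\eta t\ge K^{-4}$. By (W1), $b_k\le J$ for $k\ge k_0$.

We use three single coordinates and $D$ blocks of size $m$. Put $r=1/2-w(1)$, and let $V$ be the sum of all $D$ block variables. Two blocks are named $v_1$ and $v_2$. Another $2N$ blocks form pairs $1,\dots,N$, and the remaining blocks enter only through $V$. Pair $0$ consists of the single coordinates $w(2)$ and $w(3)$. For pair $j$, with variables $v^+$ and $v^-$, define
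$$u_j=(v^++v^-)/\sqrt2,\qquad x_j=(v^+-v^-)/\sqrt2.$$

Set $M=\eta(k_2-k_1)/(80J)$, $\nu_j=(j+1)^{-2}$ and $q_j=10J+1/(j+1)$. For $z$ uniform on $\{0,1\}$, let
$$\begin{aligned}\ell(\mathbf w;z)={}&\frac{\phi(r-V)}{8D}+\frac{K^2}M\phi\Big(8r-\frac{v_1}K+\sum_{j=1}^N\nu_jq_ju_j\Big)+\frac{K^2}M\phi\Big(8r+\frac{v_2}K-\sum_{j=1}^N\nu_ju_j\Big)\\&+\frac1{8N}\sum_{j=0}^{N-1}\phi\Big(\frac{x_{j+1}}2-x_j\Big)+G(x_N,x_0,u_0;z).\end{aligned}\tag{V.3}$$
The first term keeps the block duals near the threshold. The next two activate the pairs in the order $N,N-1,\dots,1$. The fourth transfers the signal, and $G$ records the parity.

To define $G$, put
$$B=9t,\quad\delta=t^{-6},\quad\kappa=\frac1{40t^3},\quad T_z=\frac{\delta(B+z)}{\eta\kappa},\quad\kappa'=\frac{K^32^{-N}}{\eta\kappa}.$$
Then $360t^{-2}\le T_z\le400/t$ and $\kappa'\le t^{-13}$.

Fix smooth functions $\xi$ and $\psi_0$ supported in $(-1/2,1/2)$, with $\xi(0)=0$, $\xi'(0)=1$, and $\psi_0=1$ on $[-1/4,1/4]$. Let $\chi$ be a fixed smooth step, rescaled to equal $0$ on $(-\infty,K/2]$ and $1$ on $[K,\infty)$. Define
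$$\psi(x)=\sum_{1\le a\le k_0,\ a\text{ odd}}\psi_0\Big(\frac x{b_{k_0}\delta}-Bk_0-a\Big),$$
$$G=\tfrac18\phi(\tfrac14-u_0)+\kappa\big[\phi(|x_N|)+\phi(|x_0-T_z|)-\kappa'\xi(x_N)\psi(x_0)\chi(u_0)\big].$$
We refer to $\kappa'\xi\psi\chi$ as the *product term*. Note that
$$\operatorname{supp}\psi\subset b_{k_0}\delta\cdot\big(Bk_0,\,(B+1)k_0+1\big)\subset(0,t^{-3}).\tag{V.4}$$

**Lemma 7.** *The problem (V.3) belongs to $\mathcal C_d$. It has a minimizer with three nonzero coordinates and $L(\mathbf w^*)\le t^{-6}$.*

*Proof.* The first and second derivatives of $\xi\psi\chi$ are $O(t^{12})$. Hence the gradient and Hessian of the product term have norm at most one.

On its support, $\phi(|x_N|)+\phi(|x_0-T_z|)$ has identity Hessian in $(x_N,x_0)$. The product term varies with $u_0$ only on $[K/2,K]$, where the first term of $G$ has curvature $1/8\ge\kappa$. Thus $G$ is convex. Its value and gradient vanish at $(0,T_z,1/4)$, so it is nonnegative. The other terms of (V.3) are also convex and nonnegative.

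The smoothness and Lipschitz constants of the five terms are at most $1/4$, $O(1/M)$, $O(1/M)$, $1/8$ and $1/8+3\kappa$, respectively. Their sum is below one.

Let $\mathbf w^*$ have $w(1)=1/2$, $u_0=1/4$, $x_0=(T_0+T_1)/2$, and all other coordinates zero. At this point, the first four terms vanish and $\mathbb E_z[G]$ has zero gradient. It is therefore a minimizer. Finally, $\|\mathbf w^*\|_1=1/2+\sqrt2/4$ and $L(\mathbf w^*)=\delta^2/(8\eta^2\kappa)\le5t^{-7}$. □

We now describe the run, omitting the step index when it is clear. Let $f_p,f_\alpha,f_\sigma$ be the values of $\phi'$ in the first three terms of (V.3), and let $f_j=\phi'(x_{j+1}/2-x_j)$. Define nondecreasing sequences, starting from zero, by the increments
$$\Delta p=\frac{\eta f_p}{8D},\quad\Delta\alpha=\frac{\eta f_\alpha}M,\quad\Delta\sigma=\frac{\eta f_\sigma}M,\quad\Delta Y_j=\frac{2^j\eta f_j}{8N}\quad(0\le j<N).$$
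Differentiating (V.3) gives the following duals.

| Variable | Dual |
|---|---|
| $w(1)$ | $p+8K^2(\alpha+\sigma)$ |
| $v_1$ and $v_2$ | $p+K\alpha$ and $p-K\sigma$ |
| pair $j\ge1$ | $p+(U_j\pm X_j)/\sqrt2$, where $U_j=K^2\nu_j(\sigma-q_j\alpha)$ |
| remaining blocks | $p$ |
| pair $0$ | $\mu\pm X_0/\sqrt2$ |

Here $\Delta X_j=-\eta\,\partial\ell/\partial x_j$ and $\Delta\mu=-(\eta/\sqrt2)\,\partial G/\partial u_0$. Setting $Y_N=Y_{N-1}+2^NX_N$, we have
$$2^jX_j=Y_j-Y_{j-1}\qquad(1\le j\le N),\tag{V.5}$$
and $Y_N$ changes only through $G$.

If $X_j\ge0$, then $0\le x_j\le bX_j$. The upper bound is attained when both duals of the pair are at least the threshold. The lower bound is attained when both are at most the threshold in absolute value.

### C. Recording the Parity

Let $\pi=\sum_{l<k_0}z_{i_l}\bmod2$. At step $k$, put $Z=\delta\big(Bk+\sum_{l<k}z_{i_l}\big)+Y_0$.

**Lemma 8.** *The following hold at every step $k\le t$.*

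*(a) All $X_j$ are nonnegative, and $(1-\kappa k)Z\le X_0\le Z$.*

*(b) If $k\le k_0$ or $\pi=0$, then $Y_0=\dots=Y_N=0$. Otherwise, $(1-\kappa k)K^3\le Y_N\le K^3$.*

*(c) If $k\ge k_0$ is calm, then $u_0\ge K$ and $x_0=b_kX_0$.*

*(d) The product term affects the update only if $k=k_0$. Its sole effect then is to add $\pi K^32^{-N}$ to $X_N$.*

*Proof.* Statements (a) and (b) hold at $k=0$. Assume that they hold up to step $k$, and that (d) holds before step $k$. By (V.5), $0\le Y_0\le\dots\le Y_N\le K^3$. Hence $bX_0\le10t^{-7/2}+JK^3\le K$ and $bX_N\le K$ at all steps so far.

We first prove (c). The sequence $\mu$ has been nondecreasing. If
$$\mu_l-\tau_l\le1/(20b_l),\tag{V.6}$$
then $u_0\le\sqrt2/20+K\le1/8$ at step $l$, and $\mu$ increases by at least $\eta/100$.

We claim that $\mu_k-\tau_k\ge2K$. This is clear if (V.6) fails at $k$. Otherwise, let $l<k$ be the last step where it fails, or $l=0$ if there is none. Calmness gives
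$$\mu_k-\tau_k\ge(\mu_l-\tau_l)-2K+\eta(k-l-1)/200.$$
If $l\ge k/2$, then $\mu_l-\tau_l\ge1/(30J)$. If $l<k/2$, then $\mu_l-\tau_l\ge0$, and the last term is at least one because $\eta t\ge K^{-4}$. This proves the claim. Both duals of pair $0$ therefore exceed $\tau_k+K$, which gives (c).

Next we prove (d), using the monotonicity of $b_k\sqrt k$. If $k<k_0$, then $b_kk\le b_{k_0}(k_0-1/2)$. Thus
$$x_0\le b_k\delta(B+1)k\le b_{k_0}\delta Bk_0,$$
and $x_0$ lies outside the support of $\psi$ by (V.4).

Suppose that $k>k_0$ and that the iterate lies in the support of the product term. Then $u_0\ge K/2>x_0>0$, so both coordinates of pair $0$ are positive and $x_0=b_kX_0$. Since $b_kk\ge b_{k_0}(k_0+2/5)$,
$$x_0\ge b_{k_0}\delta(B-1)(k_0+2/5)\ge b_{k_0}\delta\big((B+1)k_0+1\big).$$
This contradicts (V.4).

At $k=k_0$, statements (a)–(c) and $\kappa(B+1)t^2\le1/4$ place $x_0/(b_{k_0}\delta)$ within $1/4$ of $Bk_0+\sum_{l<k_0}z_{i_l}$. Hence $\psi(x_0)=\pi$. Also $\chi(u_0)=1$ and $x_N=0$, and (d) follows.

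It remains to account for the other terms in the update. The variable $X_0$ increases by $\Delta Z-\eta\kappa x_0$, where $0\le\eta\kappa x_0\le\kappa Z$. For $j\ge1$, the fourth term of (V.3) removes at most $\eta x_j/(32N)\le X_j/(32N)$ from $X_j$. Finally, $\kappa\phi(|x_N|)$ removes at most $\kappa X_N$ from $X_N$, and hence at most $\kappa K^3$ from $Y_N$. If all $Y_j$ vanish, so do all $f_j$. These facts give (a) and (b) at step $k+1$. □

### D. Activating the Pairs

The *duration* of a set of steps is $\eta$ times its cardinality.

**Lemma 9.** *There are sets of steps $P_{N-1},\dots,P_0\subset(k_0,k_2)$, occurring in this order, each of duration at least $64N^2$. On $P_j$ we have $x_{j+1}=bX_{j+1}$ and, if $j\ge1$, also $x_j=0$.*

*Proof.* Let $k_3$ be the first step at which $\sigma\ge80J$, $\alpha>7$ or $k=k_2$. We consider only steps up to $k_3$. By Lemma 8, $X_j\le K^32^{-j}$ for $j\ge1$. Thus $|U_j|+X_j=O(K^2)$, and the absolute deviations of the block duals from $p$ sum to $O(K)$.

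*Step 1: $p$ follows the threshold.* If $p\ge\rho+1/D$, then $V\ge b(1-O(K))\ge1/2\ge r$, so $f_p=0$. Since $\rho$ is nondecreasing,
$$0\le p\le\rho+2/D.\tag{V.7}$$
It follows that $|u_j|\le b\cdot O(K^2)$ for $j\ge1$. The two sums involving $u_j$ in (V.3) are therefore at most $b/(4J)$ in absolute value.

We always have $8r\le4$. For $k\ge k_0$, (W2) gives $w(1)\le J(\rho-\tau+O(K^2))=O(K)$, so $8r\ge3$.

Call a step in $[k_0,k_3)$ *bad* if $p<\rho$. At such a step, $V=O(K)$ and $f_p\ge1/4$. By (V.7), the bad steps have duration at most $\Gamma:=32D(1+\rho_{k_2})$. By (W3),
$$\eta\le N^2\le\Gamma=O(K)\,M/N^2.\tag{V.8}$$

*Step 2: rules for $\alpha$ and $\sigma$.* The preceding estimates give four implications.

1. If $k\ge k_0$ and $\alpha\le1/J$, then $v_1/K\le1+O(K^2)$, so $f_\alpha=1$.
2. If $\alpha\ge6$ and $p\ge\rho-K$, then $v_1/K\ge5b$, so $f_\alpha=0$.
3. If $k\ge k_0$ and $K\sigma\le\rho$, then $v_2\ge0$, so $f_\sigma=1$.
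4. If $\sigma\ge2\rho/K+5$, then $v_2/K\le-b(5-2K^2)$, so $f_\sigma=0$.

Rule 4 implies
$$\sigma\le2\rho/K+6.\tag{V.9}$$

Up to step $k_0$, we have $\alpha\le6+\eta/M$ and $\sigma\le8$. If $\rho_{k_0}\le K$, this follows from Rule 2 and (V.9). Otherwise, (W4) bounds both sequences by $\eta k_0/M\le48000/J<5$. In particular, $k_3>k_0$.

After $k_0$, Rule 2 gives $\alpha\le6+(\eta+\Gamma)/M<7$. On $[k_1,k_2)$, Rule 3 and (W2) give $f_\sigma=1$ as long as $\sigma<80J$. By the definition of $M$, we conclude that $\sigma\ge80J$ at step $k_3$.

Let $k_4$ be the first step from $k_0$ onward with $\alpha\ge1/J$. Between $k_0$ and $k_4$, Rule 1 makes $\alpha$ grow at least as fast as $\sigma$. Hence $k_4<k_3$ and $\sigma<9$ at $k_4$.

On $[k_4,k_3]$, the ratio $q=\sigma/\alpha$ thus starts below $9J$ and ends above $10J+1$. It increases by at most $J\eta/M$ per step.

*Step 3: the sets $P_j$.* Let $I_j$ be the closed middle third of $[q_{j+1},q_j]$. Its length is at least $1/(6N^2)$. Consider the first step after $k_4$ at which $q>\max I_j$, and take the maximal run of immediately preceding steps with $q\in I_j$. This run has duration at least $M/(6JN^2)-1$. The runs occur in the order $j=N-1,\dots,0$.

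Let $P_j$ be the run with its bad steps removed. By (V.8), its duration is at least $64N^2$.

Put $a_j=K^2/(3J(j+2)^4)$. On $P_j$ we have $U_{j+1}\ge a_j$ and, if $j\ge1$, $U_j\le-a_j$. For small $K$, both $K^32^{-j}$ and $3/D$ are at most $a_j/2$, uniformly in $j<N$.

Both duals of pair $j+1$ are therefore at least $p\ge\rho$. For $j\ge1$, (V.7) places both duals of pair $j$ in $[-O(K^2),\rho]$. Finally, $\sigma\ge10J\alpha\ge10$ on $P_j$, so (V.9) gives $\rho\ge2K$. These duals thus lie in $[-\rho,\rho]$, and $x_j=0$. □

### E. Proofs of the Stability Bounds

**Proposition 10.** *If a window exists and $d\ge3+mD$, then (IV.1) holds for the problem (V.3).*

*Proof.* Suppose that $\pi=1$, so that $Y_N\ge K^3/2$ after step $k_0$. On $P_j$ with $j\ge1$, Lemma 9 gives $f_j\ge X_{j+1}/2$. By (V.5),
$$\Delta Y_j\ge\frac\eta{32N}(Y_{j+1}-Y_j).$$
If $Y_{j+1}\ge y$ throughout $P_j$, it follows that $Y_j\ge(1-e^{-2N})y$ at all steps after $P_j$. Applying this successively gives $Y_1\ge K^3/4$ after $P_1$.

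On $P_0$, as long as $Y_0\le K^3/40$, Lemma 8(a) gives
$$\frac{X_1}2-X_0\ge\frac{Y_1-Y_0}4-Y_0-10t^{-4}\ge\frac{K^3}{40}.$$
Hence $f_0\ge K^3/40$ at these steps. As $P_0$ has duration at least $64N^2$, we obtain $Y_0\ge K^3/40$ from step $k_2$ onward.

By Lemma 8, $x_0\ge K^3/50$ at every calm step $k\ge k_2$, and $x_0\ge0$ at all steps. Thus (W1) yields
$$x_0(\bar{\mathbf w})\ge K^3/200\qquad\text{if }\pi=1.$$
In the other case, Lemma 8 gives
$$x_0(\bar{\mathbf w})\le10t^{-7/2}\le K^3/400\qquad\text{if }\pi=0.$$
Since $x_0$ is a linear functional of norm one, outputs with different parities are at distance at least $K^3/400$.

Replacing $z_i$ changes $\pi$ exactly when the new value differs from the old one and $i$ occurs an odd number of times among $i_0,\dots,i_{k_0-1}$. This event has probability
$$\frac14\big(1-(1-2/n)^{k_0}\big)\ge\frac18\min\{1,k_0/n\}.$$
Since $k_0\ge t/J^2$, the proof is complete. □

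*Proof of Theorem 1.* Combine Lemmas 6 and 7 with Proposition 10. □

*Proof of Theorem 2.* The assumptions force $t$ to be large. Since $\tau_k=\lambda\eta k$ and $\lambda\le K$, every step is calm. Take $k_0=\lceil t/J^2\rceil$.

The steps in $[t/4,t/2]$ take at most two levels. One level $h$ occupies an interval $[k_1,k_2]$ in this range with $k_2-k_1\ge t/200$. Conditions (W1), (W2) and (W4) hold with
$$m=4^h\le\max\{1,(\beta_t/(\lambda t))^2\}.$$
Moreover, $1+\rho_{k_2}\le2+\lambda\eta t\le3c\,\eta t/\ln^6t$, which gives (W3). Lemma 7 and Proposition 10 now apply. □

## VI. Conclusion

For convex, smooth and Lipschitz problems in the range of Corollary 5, we determined the best on-average model stability of sparse RDA over all deterministic penalty sequences. It is worse by a factor of order $\sqrt n$ than that of dense RDA or thresholded proximal SGD. We have not optimized constants or logarithmic exponents. The lower bound does not cover data-dependent schedules, proximal weights growing faster than $\sqrt k$, or special loss families such as least squares.

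## Appendix

### A. Proof of Theorem 3

Here $\eta=t^{-1/2}$ and $\mathbf w_k=\mathrm{soft}(\mathbf y_k,1)$. Extend the run by one step for the analysis. Let $H(\mathbf w)=\|\mathbf w\|_1+\|\mathbf w\|^2/2$. Its conjugate $H^*$ is $1$-smooth and satisfies $\nabla H^*(\mathbf y_k)=\mathbf w_k$. The potential
$$\Phi_k=H(\mathbf w^*)+H^*(\mathbf y_k)-\langle\mathbf y_k,\mathbf w^*\rangle$$
satisfies $\Phi_0\le3/2$, $\Phi_k\ge\|\mathbf w_k-\mathbf w^*\|^2/2$, and
$$\Phi_{k+1}\le\Phi_k-\eta\langle\nabla\ell(\mathbf w_k;z_{i_k}),\mathbf w_k-\mathbf w^*\rangle+\eta^2/2.$$
With $e_k=\mathbb E[L_S(\mathbf w_k)-L_S(\mathbf w^*)]$, convexity gives
$$\tfrac12\mathbb E\|\mathbf w_k-\mathbf w^*\|^2+\eta\sum_{l<k}e_l\le\tfrac52\qquad(k\le t+1).\tag{A.1}$$

*Risk.* Following [9], condition on the sampled indices and let $I=\{i_0,\dots,i_{k-1}\}$. Examples outside $I$ are independent of $\mathbf w_k$.

For the examples in $I$, we use [14, Corollary 13.6]. For convex $1$-Lipschitz losses, it states that the minimizer of $\sum_{i\in I}\ell(\mathbf w;z_i)+a\|\mathbf w\|^2$ has expected generalization gap at most $2/a$. Comparing $\mathbf w_k$ with this minimizer for $a=\sqrt t$ gives
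$$\mathbb E\sum_{i\in I}\big(\ell(\mathbf w_k;z_i)-\ell(\mathbf w^*;z_i)\big)\ge-\sqrt t\,\big(2+\mathbb E\|\mathbf w_k\|^2\big).$$
Remove the conditioning and put $R=\max_{k\le t}\mathbb E\|\mathbf w_k\|^2$. Since $|I|\le n/2$,
$$e_k\ge\tfrac12\mathbb E[L(\mathbf w_k)-L(\mathbf w^*)]-(2+R)\sqrt t/n\qquad(k\le t).\tag{A.2}$$
Equations (A.1) and (A.2) imply $R\le12+4(t/n)(2+R)$, so $R\le26$. Averaging (A.2) over $k\le t$ and applying (A.1) and convexity gives $\mathrm{Risk}\lesssim t^{-1/2}$.

*Stability.* The runs on $S$ and $S^{(i)}$ coincide unless $i$ is sampled. Given the indices, their outputs have the same distribution. Hence $\mathrm{Stab}^2\le4Rt/n$.

*Sparsity.* A coordinate of $\bar{\mathbf w}$ can be nonzero only if its dual exceeds one in absolute value at some step. Thus $\|\bar{\mathbf w}\|_0\le\sum_a\max_{k\le t}y_k(a)^2$. Write $\mathbf y_k$ as $-\eta\sum_{l<k}\nabla L_S(\mathbf w_l)$ plus a martingale. The Cauchy–Schwarz and Doob inequalities give
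$$\mathbb E\|\bar{\mathbf w}\|_0\le2\sum_{l<t}\mathbb E\|\nabla L_S(\mathbf w_l)\|^2+8.$$
For a convex $1$-smooth function, [12, Theorem 2.1.5] gives
$$\|\nabla L_S(\mathbf w)-\nabla L_S(\mathbf w^*)\|^2\le2\big(L_S(\mathbf w)-L_S(\mathbf w^*)-\langle\nabla L_S(\mathbf w^*),\mathbf w-\mathbf w^*\rangle\big).$$
Since $\mathbb E\|\nabla L_S(\mathbf w^*)\|^2\le1/n$ and $R\le26$, we obtain $\mathbb E\|\nabla L_S(\mathbf w_l)\|^2\le4e_l+O(n^{-1/2})$. By (A.1), $\sum_{l<t}e_l\le5\sqrt t/2$. Therefore $\mathrm{Supp}\lesssim\sqrt t$. □

### B. Proof of Proposition 4

(a) Let $z\in\{\pm1\}$ and $\ell(\mathbf w;z)=\frac14\phi(2-2zw(1))$. Every distribution of $z$ gives a problem in $\mathcal C_d$. Let $\hat w$ be the first output coordinate, clipped to $[-1/2,1/2]$.

If $\mathbb E[z]=\pm8\varepsilon$, then $L(\mathbf w)\ge3/8\mp4\varepsilon w(1)$, with equality for $|w(1)|\le1/2$. The excess risk is therefore at least $4\varepsilon(1/2\mp\hat w)$. Adding the two risk bounds yields
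$$\mathbb E_+[\hat w]-\mathbb E_-[\hat w]\ge1/2.\tag{A.3}$$

Given its indices, RDA reads at most $t$ examples. The Kullback–Leibler divergence per example is $O(\varepsilon^2)$. Pinsker's inequality and (A.3) give $t\gtrsim\varepsilon^{-2}$.

For an arbitrary algorithm, let $a=\mathbb P(z=1)\in[1/4,3/4]$. Let $\Delta_i$ be the change in $\hat w$ when $z_i$ is switched from $-1$ to $1$. Resampling changes $z_i$ with probability at least $3/8$, so
$$\frac{d}{da}\mathbb E[\hat w]=\sum_i\mathbb E[\Delta_i]\le\tfrac83\,n\,\mathrm{Stab}.$$
Integrating over an interval of length $8\varepsilon$ and using (A.3) proves the claim.

(b) Let $\eta=1/(\varepsilon n)\le\varepsilon$, $\mathbf u_0=0$, and
$$\mathbf u_{k+1}=\mathrm{soft}\big(\mathbf u_k-\eta\nabla\ell(\mathbf u_k;z_{i_k}),\,\eta\varepsilon\big),\qquad\bar{\mathbf u}=\frac1n\sum_{k<n}\mathbf u_k.$$
The regret bound for proximal gradient steps [5] states that
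$$\sum_{k<n}\big[\ell(\mathbf u_k;z_{i_k})-\ell(\mathbf w^*;z_{i_k})+\varepsilon\|\mathbf u_k\|_1-\varepsilon\|\mathbf w^*\|_1\big]\le\frac{\|\mathbf w^*\|^2}{2\eta}+\frac{\eta n}2.$$

Each update is nonexpansive [7]. Thus the runs on $S$ and $S^{(i)}$ differ by at most $2\eta$ times the number of draws of $i$. This number has second moment at most two. Both the stability and the expected generalization gap of $\bar{\mathbf u}$ are consequently at most $3\eta$. It follows that
$$\mathbb E[L(\bar{\mathbf u})-L(\mathbf w^*)]+\varepsilon\,\mathbb E\|\bar{\mathbf u}\|_1\le5\varepsilon.$$

Return $\hat{\mathbf w}=\mathrm{soft}(\bar{\mathbf u},\varepsilon)$. This map is nonexpansive, and
$$\|\hat{\mathbf w}\|_0\le\|\bar{\mathbf u}\|_1/\varepsilon,\qquad\|\hat{\mathbf w}-\bar{\mathbf u}\|^2\le\varepsilon\|\bar{\mathbf u}\|_1.$$
By smoothness,
$$L(\hat{\mathbf w})-L(\mathbf w^*)\le2\big(L(\bar{\mathbf u})-L(\mathbf w^*)\big)+\|\hat{\mathbf w}-\bar{\mathbf u}\|^2.$$
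These inequalities give the three bounds.

Omitting both thresholding operations gives averaged SGD, which is RDA with $\lambda_k\equiv0$, $\beta_k\equiv\varepsilon n$ and $t=n-1$. Its regret bound is the one above without the $\ell_1$-terms [8], and the same argument applies. □
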